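# Explicit Runge–Kutta rules of every order with nonincreasing residuals for nonexpansive mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a nonexpansive self-mapping of a real Banach space. The explicit midpoint rule for $x'=Tx-x$ is not a contractive method, and we show that on $\ell_\infty$ its orbits can be unbounded although $T$ has a fixed point. We prove that, for steps $h\le1$, it nevertheless never increases the residual $\|Tx-x\|$, in any norm. For every order we construct an explicit Runge–Kutta rule with this property for all small steps, uniformly in the space and the mapping. In contrast, contractive explicit rules have order at most four. When $T$ has a fixed point, the midpoint iterates with $0<h<1$ converge weakly in $L_r$, $1<r<\infty$, with residual $O(n^{-1/2})$. With suitable parameters, viscosity versions of the midpoint rule and of the constructed rules then have residual $O(1/n)$ in every Banach space, and converge strongly if the space is uniformly convex and uniformly smooth.

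**Keywords:** Explicit midpoint rule; Runge–Kutta method; Nonexpansive mapping; Strict pseudo-contraction; Banach space; Order barrier

## 1 Introduction

Throughout, $E$ is a real Banach space and $T:E\to E$ is a mapping with fixed point set $F(T)$. We put $V=T-I$ and call $\|Vx\|$ the *residual* at $x$. The mapping $T$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $L$-Lipschitz for some $L<1$.

The fixed points of $T$ are the equilibria of $x'=Vx$. The explicit midpoint rule for this equation, with step $h>0$, is

$$y_n=x_n+\tfrac h2Vx_n,\qquad x_{n+1}=x_n+hVy_n. \tag{1}$$

Alghamdi et al. [1] used the implicit midpoint rule to approximate fixed points. Motivated by the explicit rule, Marino et al. [2] introduced the scheme

$$\bar x_{n+1}=\beta_nx_n+(1-\beta_n)Tx_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T\big(t_nx_n+(1-t_n)\bar x_{n+1}\big), \tag{2}$$

where $f$ is a contraction. Khuangsatung and Sunthrayuth [3] extended it from Hilbert spaces to strict pseudo-contractions in uniformly convex and $q$-uniformly smooth spaces.

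Scheme (2) consists of compositions and convex combinations. The rule that inspired it does not, since (1) reads

$$x_{n+1}=\big(1-h+\tfrac{h^2}2\big)x_n-\tfrac{h^2}2Tx_n+hTy_n .$$

The negative coefficient is a real obstacle. Kraaijevanger [4] characterized the Runge–Kutta rules that are contractive in every norm for problems of this type. The midpoint rule is not among them for any step, and the explicit ones have order at most four (see also [5]). Under a forward Euler monotonicity assumption, asking only for boundedness gains little [6].

Some results beyond this theory are known for special problems. The midpoint rule and certain third-order rules preserve positivity for a class of convective semi-discretizations [7]. In Euclidean spaces, the extragradient method has nonincreasing residuals for Lipschitz monotone operators and suitable steps [8].

For nonexpansive $T$, the equation $x'=Vx$ has two nonincreasing quantities: the distance between two solutions, and the residual along one solution. A discretization might lose the first and keep the second. This suggests two questions.

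**Question 1** Does the rule (1) itself have nonincreasing residuals in Banach spaces? Does it converge, for instance in the space $\ell_4$ considered in [3]?

**Question 2** Is there an order barrier for explicit rules whose residuals are nonincreasing in every norm?

We show that (1) has nonincreasing residuals for all nonexpansive mappings in all Banach spaces exactly when $h\le1$ (Proposition 3.3). If $F(T)\neq\emptyset$ and $0<h<1$, it converges weakly in every $p$-uniformly convex and $q$-uniformly smooth space with $1/q-1/p<1/2$. This includes $L_r$ and $\ell_r$ for all $1<r<\infty$ (Theorem 3.5). On $\ell_\infty$ it can diverge (Example 5.2).

The answer to Question 2 is that there is no barrier (Theorems 3.1 and 3.4). We also give viscosity versions of the resulting rules (Theorem 3.6). These regularize the operator before applying the rule and then track the residual, a device developed systematically by Chen [9].

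## 2 Preliminaries

The space $E$ is *$p$-uniformly convex* if its modulus of convexity satisfies $\delta_E(\epsilon)\ge c\epsilon^p$ for some $c>0$. It is *$q$-uniformly smooth* if its modulus of smoothness satisfies $\rho_E(\tau)\le C\tau^q$. Here $1<q\le2\le p$. For $1<r<\infty$, the spaces $L_r$ and $\ell_r$ have these properties with $p=\max\{r,2\}$ and $q=\min\{r,2\}$. We write $j_q$ for the generalized duality mapping of a smooth space, and $j=j_2$.

**Lemma 2.1** ([10]) *If $E$ is $p$-uniformly convex and $0<\lambda<1$, there is $c>0$ such that, for all $x,y\in E$,*
$$\|\lambda x+(1-\lambda)y\|^p\le\lambda\|x\|^p+(1-\lambda)\|y\|^p-c\|x-y\|^p .$$
*If $E$ is $q$-uniformly smooth, there is $\kappa_q>0$ such that, for all $x,y\in E$,*
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+\kappa_q\|y\|^q .$$

**Lemma 2.2** ([11]) *Let $E$ be uniformly convex with a Fréchet differentiable norm, let $G:E\to E$ be nonexpansive with $F(G)\ne\emptyset$, and let $0<\tau<1$. Every orbit of $(1-\tau)I+\tau G$ converges weakly to a point of $F(G)$.*

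**Lemma 2.3** ([12]) *Let $E$ be uniformly smooth, let $T$ be nonexpansive with $F(T)\neq\emptyset$, and let $f:E\to E$ be a contraction. As $\alpha\to0^+$, the fixed point of $\alpha f+(1-\alpha)T$ converges strongly to the unique $Q(f)\in F(T)$ satisfying*
$$\langle (I-f)Q(f),j(Q(f)-z)\rangle\le0,\qquad z\in F(T).$$
*If $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$, then every sequence with $v_{n+1}=\alpha_nf(v_n)+(1-\alpha_n)Tv_n$ converges strongly to $Q(f)$.*

**Lemma 2.4** ([13]) *A real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space. Working coordinatewise, the same holds for mappings into $\ell_\infty$.*

The next lemma is a version of the $O(n^{-1/2})$ bound for averaged mappings in which the reference point need not be fixed. The use of a random walk comes from Baillon and Bruck [14] and Cominetti et al. [15].

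**Lemma 2.5** *Let $G:E\to E$ be nonexpansive, $0<\tau<1$, $S=(1-\tau)I+\tau G$ and $g(x)=\|Gx-x\|$. There is $C$, depending only on $\tau$, such that*
$$g(S^nz)\le g(w)+C\|z-w\|/\sqrt n,\qquad z,w\in E,\ n\ge1 .$$

*Proof* Put $z_m=S^mz$. For $m\ge l\ge0$, let $\Theta(m,l,0)=\|z_m-z_l\|$ and $\Theta(m,l,1)=\|Gz_m-z_l\|$. Expanding $z_m$ and $z_l$, respectively, gives

$$\begin{aligned}\Theta(m,l,0)&\le(1-\tau)\Theta(m-1,l,0)+\tau\Theta(m-1,l,1)&&(m>l),\\ \Theta(m,l,1)&\le(1-\tau)\Theta(m,l-1,1)+\tau\Theta(m,l-1,0)&&(l\ge1).\end{aligned}$$

Read the coefficients as the transition probabilities of a Markov chain started at $(n,n,1)$. The chain terminates, after boundedly many moves, at a state $(l,l,0)$ or $(m,0,1)$. Along it, $\Theta$ is a submartingale. The quantity $X(m,l,\iota)=\tau(m-l)+\iota$ is a nonnegative martingale starting at $1$. Each move changes $X$ by at most $1$ and has variance $\tau(1-\tau)$.

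At $(l,l,0)$ we have $\Theta=X=0$. Since $g(Sx)\le g(x)$ for all $x$, comparison with the orbit of $w$ gives

$$\Theta(m,0,1)\le2\|z-w\|+(\tau m+1)g(w)=2\|z-w\|+X(m,0,1)\,g(w).$$

Reaching a state $(m,0,1)$ takes at least $n$ moves. Hence $g(z_n)\le g(w)+2\pi_n\|z-w\|$, where $\pi_n$ is the probability of at least $n$ moves.

Let $\nu$ be the first time at which the chain terminates or $X\ge\sqrt n$. Optional stopping gives $\mathbb EX_\nu=1$ and $\tau(1-\tau)\mathbb E\nu\le\mathbb EX_\nu^2\le\sqrt n+1$. Therefore

$$\pi_n\le\mathbb P(X_\nu\ge\sqrt n)+\mathbb P(\nu\ge n)\le\frac1{\sqrt n}+\frac{\sqrt n+1}{\tau(1-\tau)n}.\qquad\square$$

An *array* is a family of real numbers $(a_{ij})_{0\le j<i\le s}$, with the convention $a_{ij}=0$ for $j\ge i$. Its *nodes* are $c_0=0$ and $c_i=\sum_ja_{ij}$. If $c_s=1$, we call it a *rule*. One step of this explicit $s$-stage Runge–Kutta rule is

$$Y_0=x,\qquad k_j=VY_j,\qquad Y_i=x+h\sum_{j<i}a_{ij}k_j,\qquad \Phi_Tx=Y_s .$$

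Its *stability polynomial* $R$ is defined by $\Phi_Tx=R(h\lambda)x$ for $V=\lambda I$.

Let $\mathcal T_m$ be the set of rooted trees $t$ with $|t|\le m$ vertices. For a real function $\psi$ on rooted trees, define

$$\psi'(\bullet)=1,\qquad \psi'([t_1,\dots,t_l])=\psi(t_1)\cdots\psi(t_l).$$

The restriction of $\psi'$ to $\mathcal T_{m+1}$ depends only on that of $\psi$ to $\mathcal T_m$. The *elementary weights* of an array are $\phi_0=0$ and $\phi_i=\sum_{j<i}a_{ij}\phi_j'$. Put $\eta_c(t)=c^{|t|}/t!$, where $t!$ is the density of $t$. Then $\frac d{dc}\eta_c=\eta_c'$.

**Lemma 2.6** (Butcher [16, Chap. 3]) (i) *A rule has order at least $m$ if and only if $\phi_s=\eta_1$ on $\mathcal T_m$.*

(ii) *For every $m$ there is an array for which $\phi_0',\dots,\phi_s'$ span $\mathbb R^{\mathcal T_m}$.*

We recall the argument for (ii). Let $W$ be the span of the $\phi_i'$ over all arrays. Finitely many arrays can be placed side by side in a single one. So every $\psi\in W$ is an elementary weight, and hence $\psi'\in W$. The values $\psi'(t)$, $t\in\mathcal T_{m+1}$, are distinct monomials in the values of $\psi$ on $\mathcal T_m$. By induction, $W$ restricts onto $\mathbb R^{\mathcal T_m}$ for every $m$, and finitely many arrays suffice for a given $m$.

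We now introduce the class of rules to be studied.

**Definition 2.7** An array is *tail-increasing* if
$$\sum_{l\ge j}a_{il}>\sum_{l\ge j}a_{i-1,l},\qquad 0\le j<i\le s .$$

For such an array, put $\delta_i=c_i-c_{i-1}$ and $\gamma_{ij}=\delta_i^{-1}\sum_{l\ge j}(a_{il}-a_{i-1,l})$ for $1\le j<i\le s$. Summation by parts gives

$$Y_i-Y_{i-1}=h\delta_iw_i,\qquad w_i=k_0+\sum_{j=1}^{i-1}\gamma_{ij}(k_j-k_{j-1}). \tag{3}$$

The numbers $\delta_i$ and $\gamma_{ij}$ are positive. Conversely, any positive values define a tail-increasing array through (3).

Set also $\gamma_{s+1,j}=1$, so that $w_{s+1}=k_s$. Let $K$ be the strictly lower triangular matrix of size $s+1$ with $K_{ij}=\gamma_{ij}\delta_j$ for $j<i$, and put

$$M=h(I+hK)^{-1}K,\qquad u=(I+hK)^{-1}\mathbf 1=\mathbf 1-M\mathbf 1 .$$

We call $h>0$ *admissible* if $u_i>0$ for all $i$ and $M_{ij}>0$ for all $j<i$. This is a condition of Kraaijevanger's type [4], imposed on $K$ instead of on the array itself. Since $M=hK+O(h^2)$, all sufficiently small $h$ are admissible. Note that $M_{s+1,s}=h\delta_s$.

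For the midpoint rule, $\delta_1=\delta_2=\frac12$ and $\gamma_{21}=2$. Thus

$$M_{21}=h,\quad M_{31}=\tfrac12h(1-h),\quad M_{32}=\tfrac12h,\quad u=\big(1,\ 1-h,\ 1-h+\tfrac12h^2\big), \tag{4}$$

and the admissible steps are $0<h<1$.

## 3 Main results

**Theorem 3.1** *Consider a tail-increasing rule and an admissible step $h$. For every Banach space $E$, every $L$-Lipschitz mapping $T:E\to E$ with $0\le L\le1$, and every $x\in E$,*

$$\|V\Phi_Tx\|\le R\big(-h(1-L)\big)\|Vx\|\le\big(1-h\delta_s(1-L)\big)\|Vx\| . \tag{5}$$

*The first inequality is an equality for $T=LI$.*

*Proof* Put $P_i=(TY_i-TY_{i-1})/(h\delta_i)$ for $1\le i\le s$, and $P_{s+1}=0$. By (3),

$$\|P_i\|\le L\|w_i\|,\qquad k_i-k_{i-1}=h\delta_i(P_i-w_i),\qquad 1\le i\le s.$$

Substitution in (3) gives $w=\mathbf 1k_0+hK(P-w)$, that is,

$$w_i=u_ik_0+\sum_{j<i}M_{ij}P_j,\qquad 1\le i\le s+1. \tag{6}$$

This is a convex combination with positive coefficients. Define $\omega_i=u_i+L\sum_{j<i}M_{ij}\omega_j$. By induction, $0<\omega_i\le1$ and $\|w_i\|\le\omega_i\|k_0\|$.

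For $T=LI$ we have $P_i=Lw_i$, so $w_i=\omega_ik_0$. Since $w_{s+1}=V\Phi_Tx$, this identifies $\omega_{s+1}$ as $R(-h(1-L))$. Finally,

$$\omega_{s+1}\le1-(1-L)\sum_jM_{s+1,j}\le1-(1-L)h\delta_s.\qquad\square$$

The bound on the step does not deteriorate as $L\to1$. The second part of the following corollary adapts an argument of Ishikawa [17].

**Corollary 3.2** *In the setting of Theorem 3.1, let $x_{n+1}=\Phi_Tx_n$.*

(i) *If $L<1$, then $\{x_n\}$ converges geometrically to the fixed point of $T$.*

(ii) *If $L=1$ and $\{x_n\}$ is bounded, then $\|Vx_n\|\to0$. In particular, every periodic point of $\Phi_T$ is a fixed point of $T$.*

*Proof* Part (i) follows from (5) and the inequality $(1-L)\|x-x^*\|\le\|Vx\|$ for $x^*\in F(T)$.

For (ii), let $r_n=\|Vx_n\|\downarrow r$. Fix $m$ and $n$, and choose a unit functional $\varphi$ with $\varphi(Vx_{n+m})=r_{n+m}$. In the steps $n,\dots,n+m-1$, all the vectors $k_0$ and $P_j$ have norm at most $r_n$. Let $\mu>0$ be the least coefficient in (6) for $i=s+1$. Going backwards one step at a time, we find that each of these vectors $v$ satisfies

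$$0\le r_n-\varphi(v)\le\mu^{-m}(r_n-r).$$

By (3) and (6), $(x_{n+m}-x_n)/(hm)$ is a convex combination of these vectors. Hence $\liminf_n\|x_{n+m}-x_n\|\ge hmr$ for every $m$. Boundedness forces $r=0$. $\square$

Among two-stage rules of order two, the midpoint rule allows the longest step.

**Proposition 3.3** *Let $c>0$, and consider the rule with $a_{10}=c$, $a_{20}=1-\frac1{2c}$ and $a_{21}=\frac1{2c}$. The inequality $\|V\Phi_Tx\|\le\|Vx\|$ holds for all Banach spaces, all nonexpansive $T$ and all $x$ if and only if $h\le2\min\{c,1-c\}$.*

*Proof* Put $P=(TY_1-Tx)/(ch)$ and $\sigma=1-c-h/2$. Then $\|P\|\le\|k_0\|$, and

$$Y_2-x=h\big(k_0+\tfrac h2(P-k_0)\big),\qquad Y_2-Y_1=h\big(\sigma k_0+\tfrac h2P\big),$$

$$VY_2=\big(1-h+\tfrac{h^2}2\big)k_0+h\big(c-\tfrac h2\big)P+(TY_2-TY_1).$$

If $\sigma\ge0$ and $h\le2c$, the triangle inequality gives $\|VY_2\|\le\|k_0\|$.

For the converse, work in $\ell_\infty^3$ with $x=0$, $k_0=(1,1,-1)$ and $P=(1-\epsilon,1,1)$, where $\epsilon>0$ is small. This defines $T$ nonexpansively on $\{0,Y_1\}$. Moreover, $\|Y_2\|\ge h$ and $\|Y_2-Y_1\|\ge h(|\sigma|+h/2)$. By Lemma 2.4, $T$ has a nonexpansive extension for which the first coordinate of $TY_2-T0$ is any prescribed $t$ with

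$$|t|\le h,\qquad |t-ch(1-\epsilon)|\le h(|\sigma|+h/2).$$

The first coordinate of $VY_2$ is then $1+t-h+h^2\epsilon/2$. If $\sigma<0$, then $|1-c|<|\sigma|+h/2$, and we may take $t=h$. If $\sigma\ge0$ and $h>2c$, we may take $t=h-ch\epsilon$. In both cases $\|VY_2\|>1=\|k_0\|$. $\square$

For $c=1$ we obtain the explicit trapezoidal rule, which is contractive for $h\le1$ [4] but can increase the residual at every step size. Together with Example 5.2, this shows that neither of the two properties implies the other.

**Theorem 3.4** *For every $m$ there is a tail-increasing rule of order at least $m$. Consequently, there is $h_m>0$ such that this rule satisfies (5) for all $0<h\le h_m$, all Banach spaces and all $L$-Lipschitz mappings with $L\le1$.*

*Proof* Let $m\ge2$, and let $H=\{v\in\mathbb R^{\mathcal T_m}:v(\bullet)=0\}$, with the maximum norm. We construct an array row by row and normalize its last node at the end.

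*Step 1: a starting array.* By Lemma 2.6(ii), there is an array, with $s_0$ rows say, whose increments $\phi_j'-\phi_{j-1}'$, $1\le j\le s_0$, span $H$. This is the nonvanishing of a polynomial in the entries, so it holds for a dense set of arrays with $s_0$ rows. The tail-increasing arrays form an open set, which is nonempty because it contains the array with $a_{ij}=1$ for all $j<i$. We may therefore choose the starting array to be tail-increasing.

There is then $\epsilon>0$ such that every $v\in H$ with $\|v\|\le\epsilon$ can be written as

$$v=\sum_{j=1}^{s_0}g_j(\phi_j'-\phi_{j-1}'),\qquad|g_j|<1 .$$

*Step 2: adding a row.* Take any tail-increasing extension of the starting array, and let $\phi$ be its last elementary weight. Given $\delta>0$ and $v$ as above, add a row by means of (3), with node gap $\delta$ and coefficients $1+g_j$, where $g_j=0$ for $j>s_0$. The new array is tail-increasing. Since $\phi_0'$ and all the increments add up to $\phi'$, its last weight on $\mathcal T_m$ is

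$$\phi+\delta(\phi'+v). \tag{7}$$

The same $\epsilon$ serves for all later rows.

*Step 3: removing the errors.* We show, by induction on $n\le m$, that some tail-increasing extension has last weight $\eta_c$ on $\mathcal T_n$, where $c$ is its last node. For $n=1$ this is the definition of the node.

Suppose that $n\ge2$ and that $\phi=\eta_c$ on $\mathcal T_{n-1}$. Let $e=\phi-\eta_c$ on $\mathcal T_n$. Choose $\Lambda>0$ with $\|e\|/\Lambda\le\epsilon/2$, and consider the path

$$\psi_\sigma=\eta_{c+\sigma}+(1-\sigma/\Lambda)e\in\mathbb R^{\mathcal T_n},\qquad0\le\sigma\le\Lambda .$$

Since $e$ vanishes on $\mathcal T_{n-1}$, we have $\psi_\sigma'=\eta_{c+\sigma}'$ on $\mathcal T_n$. Hence

$$v:=\frac{\psi_{\sigma+\delta}-\psi_\sigma}\delta-\psi_\sigma'=-\frac e\Lambda+O(\delta),$$

uniformly in $\sigma$, and $v(\bullet)=0$. Divide $[0,\Lambda]$ into intervals of equal length $\delta$, so small that $\|v\|\le\epsilon$ on each of them. Extend each $v$ by zero to $\mathcal T_m$. By (7), one added row moves the last weight from $\psi_\sigma$ to $\psi_{\sigma+\delta}$ on $\mathcal T_n$. After finitely many rows the last weight equals $\eta_{c+\Lambda}$ on $\mathcal T_n$, which completes the induction.

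*Step 4: normalization.* We now have a tail-increasing array with last weight $\eta_c$ on $\mathcal T_m$. Dividing all entries by $c$ preserves the tail-increasing property and multiplies $\phi_i(t)$ by $c^{-|t|}$. By Lemma 2.6(i), the resulting rule has order at least $m$. The last assertion follows from Theorem 3.1. $\square$

We return to the midpoint rule. Residual monotonicity alone does not bound its orbits, and here the geometry of the space enters.

**Theorem 3.5** *Let $E$ be $p$-uniformly convex and $q$-uniformly smooth with*
$$\frac1q-\frac1p<\frac12 .$$
*Let $T:E\to E$ be nonexpansive with $F(T)\neq\emptyset$, and let $0<h<1$. Then the sequence (1) converges weakly to a fixed point of $T$, and*
$$\|x_n-Tx_n\|\le\frac{C\operatorname{dist}(x_0,F(T))}{\sqrt{n+1}},$$
*where $C$ depends only on $E$ and $h$. In particular, this holds in $L_r$ and $\ell_r$ for every $1<r<\infty$.*

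The range of $h$ is sharp: for $T=-I$ we have $x_n=(1-2h+2h^2)^nx_0$.

*Proof* Translate an arbitrary fixed point to $0$. Constants below depend only on $E$ and $h$. Put

$$r_n=\|Vx_n\|,\quad e_n=\|Vy_n-Vx_n\|,\quad D_n=\max_{l\le n}\|x_l\|,\quad\sigma=\tfrac12+\tfrac1p-\tfrac1q>0 .$$

*Step 1: the size of $e_n$.* By (4) and (6),

$$Vx_{n+1}=\big(1-h+\tfrac{h^2}2\big)Vx_n+\tfrac{h(1-h)}2P_1+\tfrac h2P_2,\qquad\|P_1\|,\|P_2\|\le r_n .$$

Also $Vy_n-Vx_n=\frac h2(P_1-Vx_n)$. Apply Lemma 2.1 to the first two terms of the convex combination. This gives $r_{n+1}^p\le r_n^p-ce_n^p$. By Hölder's inequality, for $N\ge1$,

$$\sum_{n=N}^{4N}e_n^q\le CN^{1-q/p}r_N^q,\qquad\sum_{n=N}^{4N}e_n\le CN^{1-1/p}r_N. \tag{8}$$

*Step 2: comparison with an averaged mapping.* For $x\in E$, let $y(x)$ be the unique solution of $y=x+\frac h2Vy$. It is the fixed point of the contraction $y\mapsto(2x+hTy)/(2+h)$, and it is nonexpansive in $x$. Thus $Gx=Ty(x)$ is nonexpansive. Moreover,

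$$Gx-x=(1+\tfrac h2)Vy(x),\qquad F(G)=F(T).$$

Let $\tau=2h/(2+h)$, and define $S$ and $g$ as in Lemma 2.5. With $\varepsilon_n=\frac h2(Vx_n-Vy_n)$, we have $y_n=y(x_n+\varepsilon_n)$. Therefore

$$x_{n+1}=x_n+\tau(G-I)(x_n+\varepsilon_n).$$

Since $g$ is $2$-Lipschitz and $\|Vy_n\|\le g(x_n+\varepsilon_n)$, we also have $r_n\le g(x_n)+2e_n$.

For $z\in E$ and $v=x_n-z$,

$$x_{n+1}-Sz=(1-\tau)\Big(v-\frac\tau{1-\tau}\varepsilon_n\Big)+\tau\big(G(x_n+\varepsilon_n)-Gz\big).$$

Use convexity and Lemma 2.1. The terms linear in $\varepsilon_n$ cancel, and we get

$$\|x_{n+1}-Sz\|^q\le(1-\tau)\Big\|v-\frac\tau{1-\tau}\varepsilon_n\Big\|^q+\tau\|v+\varepsilon_n\|^q\le\|v\|^q+Ce_n^q .$$

By iteration,

$$\|x_{n+m}-S^mz\|^q\le\|x_n-z\|^q+C\sum_{l=n}^{n+m-1}e_l^q. \tag{9}$$

Taking $z=0$ and using (8), we obtain

$$D_{4N}\le D_N+CN^{-\sigma}\sqrt N\,r_N. \tag{10}$$

*Step 3: an estimate over all time scales.* Let $N=4^i$ with $i\ge1$, and let $2N<n\le3N$. For $1\le j\le2i$, put

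$$\xi_j=S^{2^{j-1}}x_{n-2^j},\qquad\zeta_j(n)=\Bigg(\sum_{l=n-2^j}^{n-2^{j-1}-1}e_l^q\Bigg)^{1/q}.$$

By (9), $\|\xi_j-x_{n-2^{j-1}}\|\le C\zeta_j(n)$. In particular, $g(x_{n-1})\le g(\xi_1)+C\zeta_1(n)$. Lemma 2.5, with $z=x_{n-2^j}$ and $w=\xi_{j+1}$, gives

$$g(\xi_j)\le g(\xi_{j+1})+C2^{-j/2}\zeta_{j+1}(n),\qquad j<2i .$$

The same lemma with $w=0$ gives $g(\xi_{2i})\le CD_{4N}/\sqrt N$. Since $\{r_n\}$ is nonincreasing, it follows that

$$r_{4N}\le r_{n-1}\le\frac{CD_{4N}}{\sqrt N}+2e_{n-1}+C\sum_{j=1}^{2i}2^{-j/2}\zeta_j(n).$$

Average this over the $N$ values of $n$. Each $e_l$ occurs in $\zeta_j(n)$ for at most $2^j$ of these values. By (8) and Jensen's inequality, the mean of $\zeta_j(n)$ is at most $C2^{j/q}N^{-1/p}r_N$. The mean of $e_{n-1}$ is at most $CN^{-1/p}r_N$. As $2^j\le N$ and $q\le2$, we conclude that

$$r_{4N}\le CD_{4N}/\sqrt N+C\,i\,N^{-\sigma}r_N. \tag{11}$$

*Step 4: boundedness and the rate.* Put $d_i=D_{4^i}$ and $b_i=2^ir_{4^i}$. By (10) and (11), there are a constant $C_1\ge1$ and a summable sequence $\epsilon_i=Ci4^{-i\sigma}$ such that

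$$d_{i+1}\le d_i+\epsilon_ib_i,\qquad b_{i+1}\le C_1d_i+\epsilon_ib_i .$$

Hence $m_i=\max\{d_i,b_i/C_1\}$ satisfies $m_{i+1}\le(1+C_1\epsilon_i)m_i$. Since $\|x_{n+1}-x_n\|\le r_n\le r_0\le2\|x_0\|$, we have $m_1\le C\|x_0\|$. Thus $\sup_im_i\le C\|x_0\|$, and the stated rate follows by monotonicity of $\{r_n\}$. Moreover, (8) gives

$$\sum_{n\ge4}e_n^q\le C\sum_{i\ge1}4^{-iq\sigma}b_i^q<\infty .$$

*Step 5: weak convergence.* By (9), $\chi_n:=\sup_m\|x_{n+m}-S^mx_n\|\to0$. By Lemma 2.2, $S^mx_n$ converges weakly, as $m\to\infty$, to some $x_n^*\in F(T)$. For every unit functional $\varphi$,

$$\limsup_{m\to\infty}|\varphi(x_m-x_n^*)|\le\chi_n .$$

Hence $\|x_n^*-x_l^*\|\le\chi_n+\chi_l$. The points $x_n^*$ therefore converge to some $x^*\in F(T)$, and the same inequality shows that $x_m\rightharpoonup x^*$. $\square$

Convergence results for inexact averaged iterations, such as those in [18], assume summable errors. The proof above needs only $\sum e_n^q<\infty$, because the error lies in the argument of $G-I$.

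Finally, we add a viscosity term. No geometric assumption is then needed for boundedness.

**Theorem 3.6** *Let $T:E\to E$ be nonexpansive with $F(T)\ne\emptyset$, and let $f:E\to E$ be a contraction with coefficient $\rho$. Consider a tail-increasing rule and an admissible step $h\le1$. Given $x_0\in E$, define*

$$T_n=\alpha_nf+(1-\alpha_n)T,\qquad x_{n+1}=\Phi_{T_n}x_n, \tag{12}$$

*where $\{\alpha_n\}\subset(0,1)$ satisfies*

(C1) $\alpha_n\to0$;

(C2) $\ell:=\limsup_n|\alpha_{n+1}^{-1}-\alpha_n^{-1}|<h\delta_s(1-\rho)^2/3$.

*Then:*

(i) *$\{x_n\}$ is bounded and $\|x_n-Tx_n\|=O(\alpha_n)$. In particular, the residual is $O(1/n)$ for $\alpha_n=a/(n+a+1)$ with $a>3/(h\delta_s(1-\rho)^2)$.*

(ii) *If $E$ is uniformly smooth, and either $\ell=0$ or $E$ is uniformly convex, then $x_n\to Q(f)$ strongly.*

*Proof* The conditions imply $\sum\alpha_n=\infty$, $\alpha_{n+1}/\alpha_n\to1$ and $\alpha_{n+1}-\alpha_n=O(\alpha_n^2)$. We use the following elementary fact: if nonnegative numbers eventually satisfy $a_{n+1}\le(1-\mu\alpha_n)a_n+\alpha_nb_n$ with $\mu>0$, then $\limsup a_n\le\mu^{-1}\limsup b_n$.

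Put $\kappa=1-\rho$, $V_n=T_n-I$, $r_n=\|V_nx_n\|$ and $t_n=r_n/\alpha_n$. The mapping $T_n$ is $(1-\kappa\alpha_n)$-Lipschitz. Its fixed point $z_n$ satisfies

$$\kappa\alpha_n\|x-z_n\|\le\|V_nx\|,\qquad x\in E. \tag{13}$$

Taking $x\in F(T)$ shows that $\{z_n\}$ is bounded. Let $B=\sup_n\|f(z_n)-Tz_n\|$.

(i) By Theorem 3.1, $\|V_nx_{n+1}\|\le(1-h\delta_s\kappa\alpha_n)r_n$. So $\|x_{n+1}-z_n\|\le t_n/\kappa$ by (13). The identity $V_nx=Vx+\alpha_n(f(x)-Tx)$ then gives

$$\|Vx_{n+1}\|\le\alpha_n(B+3t_n/\kappa). \tag{14}$$

The same identity shows that

$$\alpha_{n+1}^{-1}V_{n+1}=\alpha_n^{-1}V_n+(\alpha_{n+1}^{-1}-\alpha_n^{-1})V .$$

Choose $\ell'$ with $\ell<\ell'<h\delta_s\kappa^2/3$. For large $n$ we obtain

$$t_{n+1}\le\big(1-(h\delta_s\kappa-3\ell'/\kappa)\alpha_n\big)t_n+\ell'B\alpha_n .$$

Thus $\{t_n\}$ is bounded, and (i) follows from (13) and (14). If $\ell=0$, letting $\ell'\to0$ gives $t_n\to0$.

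(ii) If $\ell=0$, then $\|x_n-z_n\|\le t_n/\kappa\to0$, and Lemma 2.3 applies.

Suppose now that $E$ is uniformly convex. For step $n$, put $e_n=\max_{j\le s}\|P_j-k_0\|\le2r_n$, with the notation of (6) applied to $T_n$. Fix $\epsilon\in(0,1)$. By (6) and uniform convexity, there is $c_\epsilon>0$ such that $e_n\ge\epsilon r_n$ implies $\|V_nx_{n+1}\|\le(1-c_\epsilon)r_n$. Also $r_{n+1}\le\|V_nx_{n+1}\|+O(\alpha_n^2)$. With $C_\epsilon=2/c_\epsilon$, we therefore have, in all cases,

$$e_n\le\epsilon r_n+C_\epsilon(r_n-r_{n+1})+O_\epsilon(\alpha_n^2). \tag{15}$$

Let $S=(1-h)I+hT$. By (3) and (6), $\|x_{n+1}-x_n-hV_nx_n\|\le e_n$. By (i),

$$x_n+hV_nx_n=h\alpha_nf(x_n)+(1-h\alpha_n)Sx_n+O(\alpha_n^2).$$

Define $v_0=x_0$ and $v_{n+1}=h\alpha_nf(v_n)+(1-h\alpha_n)Sv_n$. Since $F(S)=F(T)$, Lemma 2.3 gives $v_n\to Q(f)$. Put $U_n=\|x_n-v_n\|+C_\epsilon r_n$. By (15) and $r_n=O(\alpha_n)$,

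$$U_{n+1}\le(1-h\kappa\alpha_n)U_n+\epsilon\alpha_nt_n+O_\epsilon(\alpha_n^2).$$

Hence $\limsup_n\|x_n-v_n\|\le\epsilon\sup_nt_n/(h\kappa)$. Since $\epsilon$ is arbitrary, $x_n\to Q(f)$. $\square$

## 4 Application

### 4.1 Strict pseudo-contractions

Let $E$ be $q$-uniformly smooth. A mapping $T:E\to E$ is a *$\lambda$-strict pseudo-contraction*, with $\lambda>0$, if

$$\langle Vx-Vy,j_q(x-y)\rangle\le-\lambda\|Vx-Vy\|^q,\qquad x,y\in E.$$

Put $\theta=\min\{1,(q\lambda/\kappa_q)^{1/(q-1)}\}$. By Lemma 2.1, $T_\theta=I+\theta V$ is nonexpansive, as observed in [19]. A step of length $h\theta$ for $T$ is a step of length $h$ for $T_\theta$. Section 3 therefore yields the following result.

**Theorem 4.1** *Let $T$ be a $\lambda$-strict pseudo-contraction on a $q$-uniformly smooth space $E$.*

(i) *A tail-increasing rule with step $h\theta$, where $h$ is admissible, never increases the residual.*

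(ii) *If $F(T)\ne\emptyset$ and $E$ is $p$-uniformly convex with $1/q-1/p<1/2$, then the midpoint rule with any fixed step in $(0,\theta)$ converges weakly to a fixed point, with residual $O(n^{-1/2})$.*

(iii) *If $F(T)\neq\emptyset$ and $E$ is uniformly convex, then the scheme (12) for $T_\theta$, with the rule and parameters of Theorem 3.6, converges strongly to $Q(f)$, with residual $O(\alpha_n)$.*

### 4.2 Total variation of the flux

Let $g:\mathbb R\to\mathbb R$ be nondecreasing and $\Lambda$-Lipschitz. Consider the upwind system

$$v_j'=-\frac{g(v_j)-g(v_{j-1})}{\Delta x},\qquad j\in\mathbb Z/d\mathbb Z .$$

**Theorem 4.2** *A tail-increasing rule applied to this system does not increase $\sum_j|g(v_j)-g(v_{j-1})|$, provided that the Courant number $h=\Lambda\Delta t/\Delta x$ is admissible. Such rules exist in every order.*

*Proof* Define $(Tv)_j=v_j-(g(v_j)-g(v_{j-1}))/\Lambda$. Given $v$ and $w$, there are $\lambda_j\in[0,1]$ such that

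$$(Tv-Tw)_j=(1-\lambda_j)(v_j-w_j)+\lambda_{j-1}(v_{j-1}-w_{j-1}).$$

So $T$ is nonexpansive on $\ell_1^d$. The sum in the statement equals $\Lambda\|Vv\|_1$, and Theorems 3.1 and 3.4 apply. $\square$

## 5 Examples

**Example 5.1** Two classical third-order rules are tail-increasing. Their data are given in Table 1.

**Table 1** Admissible steps for two third-order rules

| Rule | Rows of the array | $(\gamma_{21},\gamma_{31},\gamma_{32})$ | $M_{31}$ | Admissible steps |
|---|---|---|---|---|
| Heun | $(\frac13),\ (0,\frac23),\ (\frac14,0,\frac34)$ | $(2,\frac14,\frac94)$ | $h(1-6h)/12$ | $0<h<\frac16$ |
| Ralston | $(\frac12),\ (0,\frac34),\ (\frac29,\frac13,\frac49)$ | $(3,\frac19,\frac{16}9)$ | $h(1-12h)/18$ | $0<h<\frac1{12}$ |

The other entries of $M$ below the diagonal, and those of $u$, are positive in these ranges. Both rules have $a_{20}=0$ and $a_{21}a_{10}\ne0$, so neither satisfies the contractivity criterion of [4] for any step.

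**Example 5.2** *For every $h\in(0,1)$, there are a nonexpansive $T:\ell_\infty\to\ell_\infty$ with $T0=0$ and a point $x_0$ such that the sequence (1) satisfies $\|x_n\|\ge h\sqrt n$ for all large $n$.*

Fix a large integer $N$, and put $\beta=6/h^2$ and $\Lambda=\beta+3$. We first build an orbit of length $N$ from two components.

*A drifting component.* For $0\le n\le N$, define points $x_n,y_n\in\ell_\infty^{N+1}$ and prospective images $\tilde x_n,\tilde y_n$ by the following table, where $0\le i\le N$.

| Coordinate | $x_n$ | $\tilde x_n$ | $y_n$ | $\tilde y_n$ |
|---|---|---|---|---|
| $i<n$ | $hi+3$ | $hi+3$ | $hi+3$ | $hi+3$ |
| $i=n$ | $hn$ | $hn-\beta$ | $hn-3/h$ | $hn$ |
| $i>n$ | $hn$ | $hn+1$ | $hn+h/2$ | $hn+h/2+1$ |

These points satisfy (1), with $x_0=0$ and $\|x_N\|\ge hN$. We claim that any two of them, $v$ and $w$, satisfy

$$\|\tilde v-\tilde w\|\le\max\{\Lambda,\|v-w\|\},\qquad\|\tilde v\|\le\max\{\Lambda,\|v\|\}. \tag{16}$$

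Let $v$ have index $n$. Every coordinate of $\tilde v$ lies in $[-\beta,h(n-1)+3]$, and $v^{n-1}=h(n-1)+3$ if $n\ge1$. This proves the second inequality.

Let $w$ have index $m\le n$. The coordinates $i<m$ of $\tilde v$ and $\tilde w$ agree. For $i\ge m$ we have $\tilde v^i\ge hm-\beta$ and $\tilde w^i\le hm+2$, so $\tilde v^i-\tilde w^i\ge-\Lambda$. For $i=m$ the difference is at most $\Lambda$. For $i>m$ it is at most $h(n-1-m)+2$. This is at most $\Lambda$ if $n\le m+1$, and at most $v^{n-1}-w^{n-1}$ otherwise. Thus (16) holds.

*A separating component.* Let $\theta=N^{-1/2}$, and apply (1) to the rotation by the angle $\theta$ in $\mathbb C$, starting from $1$. List the points $x_0,y_0,\dots,x_N,y_N$ of this orbit as $z_0,\dots,z_{2N+1}$. With $\zeta=e^{\mathrm i\theta}-1$,

$$z_{2n}=\big(1+h\zeta+\tfrac12h^2\zeta^2\big)^n,\qquad z_{2n+1}=\big(1+\tfrac h2\zeta\big)z_{2n}.$$

Therefore

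$$z_j/z_l=\exp\Big((j-l)\big(\tfrac{\mathrm ih}2\theta-\tfrac h4\theta^2+O(\theta^3)\big)+O(\theta^2)\Big).$$

For large $N$, all the $|z_j|$ are bounded below by a positive constant. If $1\le j-l\le1/\theta$, the argument of $z_j/z_l$ lies in $[h\theta/4,1]$. If $j-l>1/\theta$, then $\log|z_j/z_l|\le-h\theta/8$. So there is a constant $C_h$ such that, after multiplication by $C_h\sqrt N$, the points $z_j$ and $0$ are at mutual distances at least $\Lambda$.

*Assembly.* Pair the two orbits in $\mathbb C\oplus_\infty\ell_\infty^{N+1}$. Map each pair by the rotation in the first component and by the table in the second, and map $0$ to $0$. The pairs are distinct, and by (16) and the separation this mapping is nonexpansive.

Embed the space linearly and isometrically in $\ell_\infty$, extend the mapping by Lemma 2.4, and rescale by $N^{-1/2}$. We obtain a nonexpansive mapping that fixes $0$, with a midpoint orbit whose initial point has norm $C_h$ and whose $N$th point has norm at least $h\sqrt N$.

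The product of these mappings, over all large $N$, acts on an $\ell_\infty$-sum of copies of $\ell_\infty$. That space is isometric to $\ell_\infty$, and the product is the required mapping.

## 6 Conclusion

For explicit Runge–Kutta rules applied to nonexpansive mappings, monotonicity of the residual is independent of contractivity, and it is compatible with every order of accuracy. We close with some remarks on the scope of the results.

1. Theorem 3.5 treats the midpoint rule (1) itself, with its negative coefficient, over the full range of steps $0<h<1$. Example 5.2 shows that some assumption on the space is needed. We do not know whether the condition $1/q-1/p<1/2$ can be dropped.
2. Theorem 3.4 gives no useful bound on the number of stages or on $h_m$. Being tail-increasing is proved to be sufficient for (5); necessity is not claimed.
3. Theorem 3.6 concerns one mapping, defined on the whole space, and its condition (C2) is more restrictive than the assumptions on $\{\alpha_n\}$ in [3]. In return, it covers rules of every order and gives a residual rate in every Banach space.
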